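# A Short Proof of Geometric Convergence for the STEP-GP and LGP Methods in Communication-Efficient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This technical note gives a short, self-contained proof of the theorem of Duarte, Nghiem and Wei that the expected residual of the STEP-GP and LGP algorithms decays geometrically. The proof places the error of the coordinator's query between two consecutive residuals, and each of the two comparisons is the expansion of a square. No convergence theorem for ADMM or operator splitting is used. We obtain the original bound with its constants, together with an explicit rate and almost sure convergence. The original statement needs care about its norm and its conditioning, and we show by example that the readings we exclude fail.

## 1. Introduction

STEP-GP [2] and LGP [3] solve the multi-agent sharing problem by the Alternating Direction Method of Multipliers (ADMM) with reduced communication. STEP-GP replaces some of the agents' replies by Gaussian process predictions. LGP also quantizes the replies that are sent.

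The work in [1] analyzes both algorithms when the uncertainty allowed in round $k$ is $\psi^k=\alpha^{2k}$, with $0<\alpha<1$. For $n$ agents and penalty $\rho$, its main result (Theorems 4 and 6) states that, for some $\delta>0$, the expected value of the residual $\epsilon^k$ is at most

$$(cD+\epsilon^0)\,q^k,\qquad c=\frac1\rho\sqrt{1+\frac1{n^2}},\tag{1}$$

whenever

$$r:=\max\Big(\frac1{\sqrt{1+\delta}},\,\alpha\Big)<q<1,\qquad D>\frac1{e\ln(q/r)}.\tag{2}$$

The proof in [1] imports the linear convergence theorem for generalized ADMM [4]. It then compares the inexact and exact steps, unrolls a recursion, and imports a lemma from [5] to bound $kr^k$.

We replace this chain by two observations. The coordinator's query is at least as close to its optimal value as the current state is to the solution. The agents' exact replies then produce a state that is closer by a fixed factor. A one-line induction finishes the proof.

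We measure the residual in the $G$-norm of [4], as [1] specifies, and take its ordinary expectation. The text of [1] also identifies this norm with a smaller one, and it conditions the expectation on the query history. Section 4.4 shows that neither step is valid in general and gives the statements that do hold.

Section 2 reviews earlier arguments and Section 3 defines the iteration. Sections 4 and 5 treat STEP-GP and LGP.

## 2. Preliminary Convergence Results

### 2.1. Earlier Analyses of Exact and Inexact ADMM

The results in this subsection are recalled for credit and comparison only.

The work in [4] proves that exact ADMM contracts a primal-dual distance. The work in [6, Proposition 1] carries out this type of argument for a class that includes the sharing problem. It adds the monotonicity inequalities of the two blocks, applies three-point identities, and absorbs a cross term between the primal and dual increments. Our norm and our constant $\sigma$ are those of [4], as is the joint use of the two inequalities in (3) below.

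A second route views ADMM as Douglas–Rachford splitting [7, 9]. The work in [8] shows through conjugate functions that the reflected proximal operator is a contraction, and obtains tight rates. To reach (1) this way, one must also carry the errors through the change of variables and convert the result back to the residual. Both routes cover more general problems than ours.

Our query is the Douglas–Rachford variable, and our two expansions are instances of Minty's classical calculation [10]. Treating errors by the triangle inequality is standard [1, 5, 11]. Our contribution is the arrangement: comparing the query directly with the residual on each side separates the two blocks. This removes the increments and their cross term, the reflected operators, and the conversion step.

### 2.2. Facts from Convex Analysis

We use only the following textbook facts. If $h$ is convex, $s\in\partial h(y)$ and $s'\in\partial h(y')$, then $\langle s-s',y-y'\rangle\ge0$. If $f$ is $\nu$-strongly convex with $L$-Lipschitz gradient, and $\Delta=\nabla f(x)-\nabla f(x')$, then [12, Section 2.1]

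$$\nu\|x-x'\|^2\le\langle \Delta,x-x'\rangle,\qquad \|\Delta\|^2\le L\langle \Delta,x-x'\rangle.\tag{3}$$

## 3. Problem Formulation

The sharing problem is to minimize $\sum_{i=1}^n f_i(x_i)+h(\sum_{i=1}^n x_i)$ over $x_1,\dots,x_n\in\mathbb R^p$. A bar denotes an average over the agents. Fix $\rho>0$ and an initial point $(x^0,u^0)$. Both algorithms perform the updates

$$\begin{aligned}
\bar y^{k+1}&=\arg\min_{\bar y}\big\{h(n\bar y)+\tfrac{n\rho}2\|\bar y-\bar x^k-u^k\|^2\big\},\\
z_i^k&=x_i^k-\bar x^k+\bar y^{k+1}-u^k,\\
x_i^{k+1}&=\mathbf{prox}_{f_i/\rho}(z_i^k)+w_i^k,\\
u^{k+1}&=u^k+\bar x^{k+1}-\bar y^{k+1},
\end{aligned}\tag{4}$$

where $\mathbf{prox}_{f_i/\rho}(z)$ minimizes $f_i(x)+\frac\rho2\|x-z\|^2$. The point $z_i^k$ is the *query* for agent $i$, and $w^k=(w_1^k,\dots,w_n^k)$ is the error caused by prediction or quantization.

In the notation of [1], $x_i^{k+1}=z_i^k-\beta_i^k/\rho$, where $\beta_i^k$ estimates the gradient of the Moreau envelope of $f_i$ at $z_i^k$. Thus $-\rho w_i^k$ is the error in $\beta_i^k$. We write $\mathcal I^k$ for the query history up to round $k$.

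- **Assumption 1**: The function $h$ is closed, proper and convex. Each $f_i$ is $\nu$-strongly convex, with $\nu>0$, and has an $L$-Lipschitz gradient.
- **Assumption 2**: There is a KKT point $(x^*,u^*)$, that is, $\nabla f_i(x_i^*)=-\rho u^*$ for all $i$ and $\rho u^*\in\partial h(n\bar x^*)$.

These are implied by the three assumptions that [1] adopts from [5], which we take from the journal version. The first of those provides a KKT point. Every alternative in the second makes $\sum_i f_i(x_i)$ strongly convex with Lipschitz gradient. The third holds automatically for the sharing problem.

## 4. Convergence Analysis of the STEP-GP Algorithm

### 4.1. Preliminaries

**The error.** Let $\gamma_i^k\in\{0,1\}$ indicate whether agent $i$ is queried, and let $\Sigma_i^k$ be the predictive covariance at $z_i^k$. We keep the statistical model of [1], in which the conditional mean square error of $\beta_i^k$ is $(1-\gamma_i^k)\operatorname{trace}\Sigma_i^k$. The querying rule keeps the sum of these terms below $\psi^k$. Hence

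$$\mathbb E\|w^k\|^2\le\psi^k/\rho^2.\tag{5}$$

We use nothing else about the predictions. The errors may be biased, and they may be dependent across agents and rounds.

**The residual.** ADMM has one scaled multiplier for each constraint $x_i=y_i$. These are

$$u_i^0=u^0,\qquad u_i^{k+1}=x_i^{k+1}-z_i^k.$$

This is the usual update $u_i^{k+1}=u_i^k+x_i^{k+1}-y_i^{k+1}$, with $y_i^{k+1}=z_i^k+u_i^k$. By (4), the average of the $u_i^k$ is $u^k$. Define $\epsilon^k\ge0$ by

$$(\epsilon^k)^2=\sum_{i=1}^n\big(\|x_i^k-x_i^*\|^2+\|u_i^k-u^*\|^2\big).$$

This is the residual $\|s^k-s^*\|_G$ of [1, 4], with the scalar factor in $G$ dropped as in [1]. Finally, set

$$\sigma=\frac{2}{\rho/\nu+L/\rho},\qquad a=\frac1{\sqrt{1+\sigma}}<1.$$

### 4.2. Upper Bound on the Residual After One Round

**Theorem 1.** *Under Assumptions 1 and 2, every realization of (4) satisfies*

$$\epsilon^{k+1}\le a\,\epsilon^k+\sqrt2\,\|w^k\|\qquad(k\ge0).$$

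*Proof:* Denote the deviations from the solution by

$$X_i=x_i^k-x_i^*,\qquad U_i=u_i^k-u^*,\qquad Z_i=z_i^k-(x_i^*-u^*).$$

*The coordinator.* Put $V=\bar x^k+u^k-\bar y^{k+1}-u^*$. Then

$$Z_i=X_i-V,\qquad \sum_i(X_i+U_i-V)=n(\bar y^{k+1}-\bar x^*).$$

Optimality of $\bar y^{k+1}$ means that $\rho(u^*+V)\in\partial h(n\bar y^{k+1})$. Since $\rho u^*\in\partial h(n\bar x^*)$, monotonicity gives $\langle V,\bar y^{k+1}-\bar x^*\rangle\ge0$. Expanding the squares,

$$\sum_i\|Z_i\|^2\le\sum_i\big(\|X_i-V\|^2+\|U_i-V\|^2\big)=(\epsilon^k)^2-2n\langle V,\bar y^{k+1}-\bar x^*\rangle\le(\epsilon^k)^2.\tag{6}$$

*The agents.* The exact reply $\xi_i=\mathbf{prox}_{f_i/\rho}(z_i^k)$ satisfies $z_i^k=\xi_i+\nabla f_i(\xi_i)/\rho$. Therefore $Z_i=d_i+g_i$, where

$$d_i=\xi_i-x_i^*,\qquad g_i=\big(\nabla f_i(\xi_i)-\nabla f_i(x_i^*)\big)/\rho.$$

By (3), $\|d_i\|^2+\|g_i\|^2\le(\rho/\nu+L/\rho)\langle d_i,g_i\rangle$. Expanding the square,

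$$\|Z_i\|^2=\|d_i\|^2+\|g_i\|^2+2\langle d_i,g_i\rangle\ge(1+\sigma)\big(\|d_i\|^2+\|g_i\|^2\big).\tag{7}$$

By (6) and (7), the stacked vector $(d,-g)$ has norm at most $a\epsilon^k$. The new deviations are $x_i^{k+1}-x_i^*=d_i+w_i^k$ and $u_i^{k+1}-u^*=-g_i+w_i^k$. Hence

$$\epsilon^{k+1}=\|(d,-g)+(w^k,w^k)\|\le a\epsilon^k+\sqrt2\,\|w^k\|.\qquad\square$$

### 4.3. Rate of Convergence of the Expected Residual

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that (5) holds with $\sqrt{\psi^k}=\alpha^k$ for some $0<\alpha<1$.*

*(i) For every $q$ with $\max(a,\alpha)<q<1$ and every $k\ge0$,*

$$\mathbb E[\epsilon^k]\le Mq^k,\qquad M=\max\Big\{\epsilon^0,\ \frac{\sqrt2}{\rho(q-a)}\Big\}.$$

*(ii) Let $\delta=(1-a)/2$. For all $q$ and $D$ satisfying (2) and every $k\ge0$,*

$$\mathbb E[\epsilon^k]\le(cD+\epsilon^0)\,q^k.$$

*(iii) For every $q$ as in (i), both $\epsilon^k$ and $\mathbb E[\epsilon^k\mid\mathcal I^{k-1}]$ are almost surely $o(q^k)$. In particular, both tend to zero.*

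*Proof:* (i) The case $k=0$ is clear. By (5) and Cauchy–Schwarz, $\mathbb E\|w^k\|\le q^k/\rho$. If the claim holds for $k$, Theorem 1 gives

$$\mathbb E[\epsilon^{k+1}]\le aMq^k+\frac{\sqrt2}{\rho}q^k\le aMq^k+(q-a)Mq^k=Mq^{k+1}.$$

(ii) Since $r<q<1$ and $\ln t\le t-1$,

$$0<4\ln(q/r)\le4\ln q+2\ln(1+\delta)\le(q-1)+2\delta=q-a.$$

So (i) applies. As $\sqrt2\,e<4$, we also get $\sqrt2/(q-a)<D$. Since $c\ge1/\rho$, it follows that $M\le cD+\epsilon^0$.

(iii) Applying (i) with a slightly smaller $q$ gives $\sum_kq^{-k}\mathbb E[\epsilon^k]<\infty$. The nonnegative series $\sum_{k\ge1}q^{-k}\epsilon^k$ and $\sum_{k\ge1}q^{-k}\mathbb E[\epsilon^k\mid\mathcal I^{k-1}]$ therefore have finite mean, so their terms tend to zero almost surely. □

### 4.4. Remark on the Original Statement

The proof is now complete. This subsection explains three points on which the wording of [1] has to be made precise.

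The examples take $p=\rho=1$ and $f_i(x)=x^2/6$, so that the exact reply is $3z/4$, $\sigma=3/5$ and $a=\sqrt{5/8}$. In each of them the solution is $x^*=0$, $u^*=0$. They satisfy the second-moment bounds on which the proof in [1] rests, and are not tied to a particular regression kernel.

**The norm.** In [1], $\epsilon^k$ is identified with

$$\hat\epsilon^k=\big(\|x^k-x^*\|^2+\|u^k-u^*\|^2\big)^{1/2},$$

which counts the averaged multiplier once. Since $\hat\epsilon^k\le\epsilon^k$ and $\epsilon^0\le\sqrt n\,\hat\epsilon^0$, Theorem 2(ii) gives

$$\mathbb E[\hat\epsilon^k]\le(cD+\sqrt n\,\hat\epsilon^0)\,q^k.$$

A factor of order $\sqrt n$ is necessary, even without errors. Take $h(s)=s^2/2$, $x^0=0$ and $u^0=t$. Then $z_i^0=-nt/(n+1)$, so

$$\hat\epsilon^1\ge\frac{3n}{4(n+1)}\sqrt n\,\hat\epsilon^0.$$

For $n=4$ the factor is $6/5$, so (1) fails for $\hat\epsilon$ when $t$ is large.

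The same identification affects the one-step bounds of [1] (Theorems 3 and 5). In the $G$-norm their constant $c$ must be $\sqrt2/\rho$, because a run started at the solution has $\epsilon^1=\sqrt2\|w^0\|$. Theorem 2(ii) nevertheless retains the original $c$.

**The conditioning.** In [1], the bound (1) is written for $\mathbb E[\epsilon^k\mid\mathcal I^{k-1}]$. The derivation replaces $\mathbb E[\epsilon^k\mid\mathcal I^k]$ by $\mathbb E[\epsilon^k\mid\mathcal I^{k-1}]$, and these differ in general.

Take $h=0$, so that $z^k=x^k$, and start at the solution. Let $w_1^0$ be a centered Gaussian of variance $1/2$, and let all other errors vanish. Then $\epsilon^k\ge(3/4)^{k-1}|z_1^1|$ for $k\ge1$, with $z_1^1=w_1^0$. Once this query is in the history, the conditional expectation is an unbounded random variable. No deterministic bound can hold for it.

Part (iii) gives the conditional conclusion that holds in general. If (5) holds conditionally on $\mathcal I^{k-1}$ for all the rounds $0,\dots,k-1$, then our induction applies unchanged under that conditional expectation, and gives (1) for $\mathbb E[\epsilon^k\mid\mathcal I^{k-1}]$. This covers errors that meet their thresholds almost surely.

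**The constant $\delta$.** The statement in [1] asks only for some $\delta>0$, and part (ii) supplies one that depends only on $\nu,L,\rho$. Part (i) shows that no rate is lost relative to the value $\delta=\sigma$ of [4].

With $\delta=\sigma$, however, the prefactor in (1) can be too small. Take $h=0$, $n=4$ and $\alpha=a$, and start at the solution. Let $w_1^k=\pm a^k$, with one fair random sign for all $k$, and let all other errors vanish. Then

$$\epsilon^3\ge\tfrac9{16}+\tfrac34a+a^2>1.78.$$

As $q\to1$ and $D$ approaches its lower limit, (1) tends to $\sqrt{17/16}\cdot2/(e\ln1.6)<1.62$.

## 5. Convergence Analysis of the LGP Algorithm

### 5.1. Rate of Convergence with Unbounded Resolution

In LGP, a queried agent replies at a resolution of $b_i^k$ bits. In the model of [1], the conditional mean square error of $\beta_i^k$ is

$$\big(\gamma_i^k\,\theta\,2^{-2b_i^k}+1-\gamma_i^k\big)\operatorname{trace}\Sigma_i^k,$$

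where $\theta$ is a constant of the quantizer. The coordinator chooses $\gamma^k$ and $b^k$ so that the sum of these terms is below $\psi^k$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\sqrt{\psi^k}=\alpha^k$ with $0<\alpha<1$. Then LGP with unbounded resolution satisfies all the conclusions of Theorems 1 and 2.*

*Proof:* The coordinator's constraint can always be met by querying every agent with enough bits. Taking expectations in that constraint gives (5). Theorems 1 and 2 use no property of the algorithm beyond (4) and (5). □

### 5.2. Remark on Bounded Resolution

Suppose that a cap on the resolution guarantees (5) only with $\psi^k=\max(\alpha^{2k},\psi_{\min})$. Put $B=\sqrt{2\psi_{\min}}/(\rho(1-a))$. The error term in the induction of Theorem 2(i) grows by at most $(1-a)B$, so the same induction gives

$$\mathbb E[\epsilon^k]\le Mq^k+B\qquad(k\ge0).$$

## 6. Conclusion

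The geometric convergence of STEP-GP and LGP follows from the two expansions (6) and (7), the triangle inequality, and an induction. One argument covers both algorithms and uses only a second-moment bound on their errors. It gives the bound of [1] for the expected $G$-norm residual, with an explicit $\delta$, and it also gives almost sure convergence at a geometric rate.
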